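# A Short Proof that Compact Sets Occur as Approximate Subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract:** For every nonempty compact set $K\subseteq\mathbb R^p$ we give an explicit Lipschitz function on $\mathbb R^{p+1}$ whose approximate subdifferential at the origin is exactly $K\times\{0\}$. The proof consists of completing a square. Henrion's realization theorem, which provides a homeomorphic and arbitrarily close copy of $K\times\{0\}$, follows at once, and so does his theorem on the partial approximate subdifferential.

**Key Words:** Approximate subdifferential, limiting subdifferential, partial approximate subdifferential, minimum functions.

## 1 Introduction

The approximate (or limiting) subdifferential of Mordukhovich [8] and Ioffe [6] need not be convex, and Henrion [4] showed that it can have the topological type of any nonempty compact set $K\subseteq\mathbb R^p$. His Theorem 3.2 gives a Lipschitz function on $\mathbb R^{p+1}$ whose approximate subdifferential at the origin is homeomorphic to $K$ and as close to $K\times\{0\}$ as desired. His Theorem 3.1 obtains $K\times\{0\}$ itself, but only as a partial approximate subdifferential in the sense of Jourani and Thibault [7], using a further parameter. Whether the ordinary approximate subdifferential can be made equal to $K\times\{0\}$ is left open in [4].

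The proofs in [4] lift $K$ to a family of ellipsoids and minimize linear functions over the lifted sets. They rest on the formula for the directional derivative of a minimum function and on two lemmas, one about active indices and one about ellipsoids. The subdifferential is computed separately for each theorem, and a homeomorphism and a distance estimate complete the argument. Henrion later obtained approximation and homeomorphism results in Hilbert spaces [5] (we have not consulted the full text of that paper). More recently, Daniilidis, Deville and Tapia-García [3] constructed, by a much longer argument, a single differentiable Lipschitz function whose limiting subdifferentials include all compact connected subsets of the unit ball with nonempty interior.

This note obtains $K\times\{0\}$ exactly, directly from the definitions, and both theorems of [4] become special cases. None of the auxiliary steps just listed is needed.

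We keep two ideas from [4]: taking a minimum indexed by $K$, and exposing the points of $K$ by a curvature that tends to zero. The completion of the square below is the familiar one behind Asplund's function [1], and comparison with smooth touching functions is standard in the theory of viscosity solutions [2]. What we add is to let the curvature be a function of the last variable that vanishes to second order at the origin. One smooth function then touches the minimum from below at all the points we need, and the last component of the subgradients disappears in the limit.

## 2 Basic Definitions and Properties

We use the definitions of [4], specialized to continuous real-valued functions. The norm is Euclidean.

**Definition 2.1 (Dini subdifferential):** For a function $f$ defined near $w\in\mathbb R^m$ let

$$d^-f(w;h)=\liminf_{k\to h,\ \tau\downarrow0}\frac{f(w+\tau k)-f(w)}{\tau},$$

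$$\partial^-f(w)=\{w^*\in\mathbb R^m\mid w^{*T}h\le d^-f(w;h)\ \text{ for all } h\in\mathbb R^m\}.$$

**Definition 2.2 (approximate subdifferential):** For $f:\mathbb R^m\to\mathbb R$, the set $\partial_af(\bar w)$ consists of all limits of sequences $w_n^*\in\partial^-f(w_n)$ with $w_n\to\bar w$.

**Definition 2.3 (partial approximate subdifferential):** For $F:\mathbb R^m\times\mathbb R\to\mathbb R$ write $F_u=F(\cdot,u)$. The set $\partial_a^*F(\bar w,\bar u)$ consists of all limits of sequences $w_n^*\in\partial^-F_{u_n}(w_n)$ with $(w_n,u_n)\to(\bar w,\bar u)$.

Only two properties will be used.

1. If $f$ is differentiable at $w$, then $\partial^-f(w)=\{\nabla f(w)\}$. Indeed, $d^-f(w;h)=\nabla f(w)^Th$, and one may test with both $h$ and $-h$.
2. If $f\le g$ near $w$ and $f(w)=g(w)$, then $\partial^-f(w)\subseteq\partial^-g(w)$. Indeed, the difference quotients of $f$ at $w$ do not exceed those of $g$.

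## 3 Results

**Theorem 3.1:** *Let $K\subseteq\mathbb R^p$ be nonempty and compact. For $(z,t)\in\mathbb R^p\times\mathbb R$ define*

$$f(z,t)=\min_{x\in K}g_x(z,t),\qquad g_x(z,t)=x^Tz+(1-\cos t)\,\|x\|^2. \tag{1}$$

*Then $f$ is globally Lipschitz and $\partial_af(0)=K\times\{0\}$.*

*Proof:* The gradients $\nabla g_x(z,t)=(x,\|x\|^2\sin t)$ are bounded uniformly in $x\in K$ and $(z,t)$. So the functions $g_x$ share a Lipschitz constant, which is also one for $f$. Since $f\le g_x$ for all $x\in K$, properties 1 and 2 give

$$\partial^-f(z,t)\subseteq\{(x,\|x\|^2\sin t)\}\quad\text{whenever } x\in K \text{ and } f(z,t)=g_x(z,t). \tag{2}$$

1\) $\partial_af(0)\subseteq K\times\{0\}$

Let $(z_n,t_n)\to0$ and $w_n^*\in\partial^-f(z_n,t_n)$. The minimum in (1) is attained, so by (2) we have $w_n^*=(x_n,\|x_n\|^2\sin t_n)$ for some $x_n\in K$. As $K$ is compact and $\sin t_n\to0$, any limit of $w_n^*$ lies in $K\times\{0\}$.

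2\) $K\times\{0\}\subseteq\partial_af(0)$

On the open strip $0<t<\pi$ put $s=s(t)=1-\cos t>0$, and consider the smooth function $q(z,t)=-\|z\|^2/(4s)$. Completing the square gives

$$g_x(z,t)=q(z,t)+\frac{\|z+2sx\|^2}{4s}. \tag{3}$$

Hence $q\le f\le g_x$ on the strip, for every $x\in K$. Now fix $x\in K$. At the point $w_t=(-2s(t)x,\,t)$ the square in (3) vanishes, so $q$, $f$ and $g_x$ agree there. By properties 1 and 2, the set $\partial^-f(w_t)$ contains $\nabla q(w_t)$. Being nonempty, it equals $\{(x,\|x\|^2\sin t)\}$ by (2). As $t\downarrow0$ we have $w_t\to0$ and $(x,\|x\|^2\sin t)\to(x,0)$. Thus $(x,0)\in\partial_af(0)$. □

The two realization theorems of [4] follow.

**Corollary 3.1 ([4], Theorems 3.1 and 3.2):** *Let $K\subseteq\mathbb R^p$ be nonempty and compact.*

1. *There is a Lipschitz function $F:\mathbb R^{p+2}\to\mathbb R$ with $\partial_a^*F(0_{p+1},0)=K\times\{0\}$.*
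2. *For every $\varepsilon>0$ there is a Lipschitz function $f:\mathbb R^{p+1}\to\mathbb R$ such that $\partial_af(0)$ is homeomorphic to $K$ and its Hausdorff distance from $K\times\{0\}$ is less than $\varepsilon$.*

*Proof:* Take $f$ from (1).

ad 1.: Put $F(w,u)=f(w)$. Then $F_u=f$ for every $u$, so $\partial_a^*F(0_{p+1},0)=\partial_af(0)=K\times\{0\}$.

ad 2.: The set $\partial_af(0)=K\times\{0\}$ is homeomorphic to $K$, and the distance is zero. □

The assumption $K\ne\emptyset$ is implicit in [4]. It is necessary, because the approximate subdifferential of a locally Lipschitz function is never empty.

## 4 Conclusions

The single function (1) gives both theorems of [4], in the same dimensions and for all $\varepsilon$ at once. It also answers the question at the end of [4] affirmatively, with $K$ identified with $K\times\{0\}$ as in that paper. Like the original construction, it uses one variable more than the space containing $K$, and no claim is made here about functions on $\mathbb R^p$ itself.

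The cosine serves only to make $f$ globally Lipschitz. If a locally Lipschitz function is enough, the same argument applies to $\min_{x\in K}\,(x^Tz+t^2\|x\|^2)$.
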